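# Convex Functions of Legendre Type with Prescribed Boundary Values

Claude

*Autonomous unpublished manuscript*

Let $\beta$ be a bornology on a Banach space, and let $u$ be a lower semicontinuous convex function whose domain has nonempty interior. We approximate $u$ uniformly by essentially $\beta$-smooth functions having the same boundary values. This is done when distance functions to closed convex sets are $\beta$-differentiable off those sets, and also, for coercive $u$, when the space has a locally uniformly rotund norm and a continuous $\beta$-differentiable bump. We further show that, in any Banach space, an essentially $\beta$-smooth function with bounded domain yields an equivalent $\beta$-differentiable norm, which answers a question of Borwein and Vanderwerff.

*Keywords:* Legendre function, essential smoothness, boundary values, barrier, bornology, locally uniformly rotund norm

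*2020 Mathematics Subject Classification:* 46B03, 46B20, 46G05, 52A41

## 1. Introduction

In [6], Borwein and Vanderwerff constructed essentially smooth convex functions on a given convex set with nonempty interior. Here the boundary values are given as well, and the values in the interior are given up to an arbitrarily small error.

Throughout, $X\ne\{0\}$ is a real Banach space with dual unit ball $B^*$. We fix a *bornology* $\beta$, that is, an upward directed cover of $X$ by bounded symmetric sets which is stable under scalar multiples. A function is *$\beta$-differentiable* at a point if its difference quotients there converge to an element of $X^*$ uniformly on each member of $\beta$. Gateaux, weak Hadamard and Fréchet differentiability are the usual examples. The topology on $X^*$ of uniform convergence on members of $\beta$ is written $\tau_\beta$.

A lower semicontinuous (lsc) convex function $f:X\to(-\infty,\infty]$ is *essentially $\beta$-smooth* if $U=\operatorname{int}\operatorname{dom}f$ is nonempty, $f$ is $\beta$-differentiable on $U$, and $\partial f$ is empty off $U$. By [3, Theorem 5.6] this agrees with the usage in [6]. Such a function is *$\beta$-Legendre* if it is also strictly convex on $U$ and $(\partial f)^{-1}$ is locally bounded on its domain. It is a *barrier* if $f(x_n)\to\infty$ whenever $d(x_n,U^c)\to0$. We call $f$ *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$, and *supercoercive* if $f(x)/\|x\|\to\infty$. A *bump* is a nonzero function with bounded support. A norm is *locally uniformly rotund* (LUR) if $\|x_n\|\to\|x\|$ and $\|x+x_n\|\to2\|x\|$ force $x_n\to x$.

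Suppose that distance functions to closed convex sets are $\beta$-differentiable off those sets. Then [6, Theorem 3.1] provides, on each closed convex set with nonempty interior, a continuous essentially $\beta$-smooth function whose derivative blows up at the boundary. Two problems were left open. Question 3.8 of [6] asks whether an essentially $\beta$-smooth function with bounded domain always gives rise to a $\beta$-differentiable norm. The last paragraph of [6] raises the problem of making such functions vanish on the boundary of a general convex set in a smooth space.

The closest later work known to us is that of Azagra and Mudarra [2], which builds on [1]. When the dual norm is LUR, they approximate any continuous convex function on an open convex set uniformly by $C^1$ convex functions. Their theorem controls neither the exact boundary values nor the slope at the boundary. Smooth approximation of bounded convex bodies under rotundity assumptions on the dual norm is treated in [7, 8]. For norms on separable spaces and on $c_0(\Gamma)$, see [13] and [4]. Hájek and Procházka [12] use projectional resolutions to construct norms that are both LUR and $C^1$.

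Section 2 collects some facts on gauges and smooth suprema. Section 3 begins with the main theorem, which prescribes boundary values under the hypothesis of [6, Theorem 3.1]. For coercive data, it shows that this hypothesis can be replaced by an LUR norm together with a continuous $\beta$-differentiable bump. We then characterize the sets carrying an essentially $\beta$-smooth function that vanishes on the boundary, and answer both parts of [6, Question 3.8] affirmatively. The positive cone of $C[0,\omega_1]$ shows that coercivity cannot be dropped from the LUR case. Section 4 proves the approximation theorem on which that case rests.

## 2. Facts on Gauges and Smooth Suprema

By a *smooth convex function* we mean a continuous convex function on $X$ that is $\beta$-differentiable everywhere. A *gauge* is a continuous nonnegative sublinear function. We write $\mu_C$ for the gauge of a convex neighborhood $C$ of $0$, and $\iota_C$ for the function equal to $0$ on a set $C$ and to $\infty$ elsewhere. The conjugate of a function $f$, convex or not, is $f^*(\xi)=\sup_X(\xi-f)$.

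For $S\in\beta$ put
$$\omega_S(f,x)=\limsup_{t\downarrow0}\ \sup_{s\in S}\frac{f(x+ts)+f(x-ts)-2f(x)}{t}.$$
These numbers all vanish if $f$ is $\beta$-differentiable at $x$, and the converse holds for continuous convex $f$. Hence a continuous convex function is $\beta$-differentiable at any point where a $\beta$-differentiable function touches it from above.

We use two results from [6].

* If $f$ is convex and supercoercive, then $(\partial f)^{-1}$ is bounded on bounded sets [6, Fact 2.1].
* If $f$ is continuous and convex, $f(0)<\alpha$, and $f$ is $\beta$-differentiable on the boundary of $D=\{f\le\alpha\}$, then $\mu_D$ is $\beta$-differentiable wherever it is positive [6, Fact 2.2].

We also use Ekeland's principle [16]: if $F$ is proper, lsc and bounded below on a complete metric space and $r>0$, then there is $y$ such that $F+r\,d(\cdot,y)$ attains its minimum at $y$.

The first fact reduces essential smoothness at the boundary to a condition along rays.

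**Fact 2.1.** *Let $f$ be lsc and convex, $0\in U=\operatorname{int}\operatorname{dom}f$, and $y\in\operatorname{dom}f\setminus U$. Then $\partial f(y)\ne\emptyset$ if and only if the quotients $(f(y)-f(sy))/(1-s)$, $0<s<1$, are bounded above.*

**Proof.** If $\xi\in\partial f(y)$, the quotients are at most $\xi(y)$. Conversely, $f(sy)=\infty$ for $s>1$, so an upper bound gives a subgradient at $y$ of the restriction of $f$ to $\mathbb Ry$. Since $f$ is continuous at $0$, the sum rule applies to $f+\iota_{\mathbb Ry}$ and gives $\partial f(y)\ne\emptyset$. □

From now on let
$$\varphi(r)=\sqrt{1+(r^+)^2}-1 .$$
This is a convex $C^1$ function, positive exactly on $(0,\infty)$, with $0\le\varphi'\le1$ and $r-1\le\varphi(r)\le r^+$. The next fact is a form of the gluing by smooth maxima used in [1, 2].

**Fact 2.2.** *Given smooth convex functions $f_k$ and numbers $\eta_k>0$, there is an lsc convex function $g$ with*
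$$\sup_k(f_k-\eta_k)\le g\le\sup_kf_k$$
*and the following property. If $V\subset X$ and $m\le n$ are such that $f_k\le f_m-\eta_m$ on $V$ for all $k>n$, then $g$ agrees on $V$ with a smooth convex function. That function is strictly convex if all the $f_k$ are.*

**Proof.** The function $M_k(s,t)=t+\eta_k\varphi((s-t)/\eta_k)$ is convex and $C^1$, and its partial derivatives are nonnegative with sum $1$. Also
$$\max(s-\eta_k,t)\le M_k(s,t)\le\max(s,t).$$
Put $g_1=f_1$, $g_k=M_k(f_k,g_{k-1})$ and $g=\sup_kg_k$. The $g_k$ increase, are smooth and convex, and are strictly convex if all the $f_k$ are. The bounds on $g$ follow by induction. On $V$ we have $f_k\le g_m\le g_{k-1}$ for $k>n$, so $g=g_n$ there. □

Call a gauge *approximable* if it is a limit of smooth convex functions, uniformly on all of $X$. Observe that if $g:X\to\mathbb R$ is convex, $\mu$ is a gauge and $g-\mu$ is bounded, then
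$$g(x+z)-g(x)\le\lim_{t\to\infty}\frac{g(x+tz)-g(x)}t\le\mu(z).\tag{2.1}$$

**Fact 2.3.** *Let $\mu$ be a gauge.*

*(a) If for each $\delta>0$ some smooth convex $f$ satisfies $|f-\mu|\le\delta(1+\mu)$, then $\mu$ is approximable.*

*(b) If $\mu$ is approximable and coercive, and some equivalent strictly convex norm is approximable, then $\mu$ is a uniform limit of smooth strictly convex functions.*

**Proof.** (a) The function $(f-\delta)/(1+\delta)$ lies between $\mu-2\delta(1+\mu)$ and $\mu$. So, given $\epsilon>0$, there are smooth convex $f_k$ with
$$\mu-4^{-k}\epsilon(1+\mu)\le f_k-2^{-k}\epsilon\le\mu .$$
Fact 2.2 with $\eta_k=4^{-k}\epsilon$ gives $g$ with $\mu\le g\le\mu+\epsilon$. On the set $\{2+\mu<2^{m-1}\}$ we have
$$f_m-\eta_m\ge\mu+2^{-m-1}\epsilon\ge f_k\qquad(k>m).$$
These open sets cover $X$, so $g$ is smooth.

(b) We use the averaging device of [15]. Let $|\cdot|$ be the norm in question, and take smooth convex $p_n$ with $|\cdot|\le p_n\le|\cdot|+1/n$. They are equi-Lipschitz by (2.1), so $p=\sum2^{-n}\varphi\circ p_n$ is smooth and convex. If $p$ were affine on a nontrivial segment, then each $\varphi\circ p_n$ would be affine there. So would their limit $\varphi(|\cdot|)$, which is strictly convex. Thus $p$ is strictly convex.

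Coercivity gives $0\le p\le K(1+\mu)$ for some $K$. By adding small multiples of $p$, we may therefore take the functions $f$ in (a) strictly convex. The resulting $g$ is locally strictly convex, and hence strictly convex. □

Now let $u\ge0$ be lsc and convex with $0\in U=\operatorname{int}\operatorname{dom}u$. For $c,\delta>0$ define
$$N^u_c(x)=\inf_{t>0}t\big(c+u(x/t)\big),\qquad N^u_{c,\delta}(x)=\inf_{t\ge\delta}t\big(c+u(x/t)\big).$$
The first expression is Amemiya's formula from the theory of Orlicz spaces; see also [17, §13]. Sublevel sets of $u$ may reach the boundary of $U$, which is the obstacle behind [6, Question 3.8]. The proof of (c) below shows that the second infimum avoids the boundary when $u$ is essentially smooth.

**Fact 2.4.** *Write $\mu=\mu_U$ and omit the superscript $u$.*

*(a) $N_c$ is a gauge with $c\mu\le N_c\le c+u$, and $N_{c'}\ge N_c+(c'-c)\mu$ for $c'\ge c$. If $u$ is coercive, so is $N_c$.*

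*(b) If $u^*(\xi)\le c$, then $N_c\ge\xi+(c-u^*(\xi))\mu$.*

*(c) $N_c\le N_{c,\delta}\le N_c+\delta(c+u(0))$. If $u$ is essentially $\beta$-smooth, then $N_{c,\delta}$ is a smooth convex function.*

**Proof.** The function $P(x,t)=t(c+u(x/t))$ is convex and positively homogeneous on $X\times(0,\infty)$. So both infima are convex in $x$, and $N_c$ is sublinear. Taking $t=1$ gives $N_c\le c+u$, whence $N_c$ is bounded near $0$ and continuous. The other inequalities in (a) hold because $P(x,t)<\infty$ implies $t\ge\mu(x)$. A coercive $u$ satisfies $u\ge a\|\cdot\|-b$ for some $a>0$ and $b\ge c$. Then $c+u\ge c+(c/b)u\ge(ca/b)\|\cdot\|$, and the same lower bound holds for $N_c$.

For (b), use $P(x,t)\ge\xi(x)+t(c-u^*(\xi))$ and again $t\ge\mu(x)$.

The estimate in (c) follows from $P(x,t+\delta)\le P(x,t)+P(0,\delta)$, and it makes $N_{c,\delta}$ continuous. Suppose $u$ is essentially $\beta$-smooth, and fix $x$. The function $P(x,\cdot)$ is lsc and at least $ct$, so it attains its minimum over $[\delta,\infty)$ at some $t$. Let $y=x/t$. For $0<s<1$, the inequality $P(x,t/s)\ge P(x,t)$ reads
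$$u(y)-u(sy)\le(1-s)\big(c+u(y)\big).$$
Since $\partial u$ is empty off $U$, Fact 2.1 forces $y\in U$. Thus $P(\cdot,t)$ is $\beta$-differentiable at $x$, and it touches $N_{c,\delta}$ from above there. □

## 3. Essentially Smooth Functions with Given Boundary Values

We begin with the main result. Condition (i) is the hypothesis of [6, Theorem 3.1], up to renorming. Condition (iii) is plainly necessary for the conclusion.

**Theorem 3.1.** *Let $u$ be an lsc convex function on $X$ with $U=\operatorname{int}\operatorname{dom}u\neq\emptyset$. Assume one of the following.*

*(i) For some equivalent norm, the distance function to each nonempty closed convex set is $\beta$-differentiable off that set.*

*(ii) $X$ has an equivalent LUR norm and a continuous $\beta$-differentiable bump, and $u$ is coercive.*

*(iii) For each $\delta>0$ there is an essentially $\beta$-smooth $f$ with $u\le f\le u+\delta$.*

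*Then for each $\epsilon>0$ there is an essentially $\beta$-smooth function $g$ such that:*

*(a) $u-\epsilon\le g\le u$ on $X$, and $g=u$ on $X\setminus U$;*

*(b) $\|g'(x_n)\|\to\infty$ for every bounded sequence in $U$ with $d(x_n,U^c)\to0$;*

*(c) the restriction of $g$ to $\operatorname{dom}u$ is continuous if that of $u$ is.*

*If $u$ is supercoercive, (b) holds for unbounded sequences too. If in addition $X$ has an equivalent strictly convex norm and (i) or (ii) holds, then $g$ can be chosen $\beta$-Legendre.*

The hypotheses enter only through the gauges $N_c^u$, so we give the construction separately.

**Lemma 3.2.** *Let $\epsilon>0$, and let $u\ge0$ be lsc and convex with $0\in U=\operatorname{int}\operatorname{dom}u$ and $u(0)\le\epsilon$. If every $N_c^u$ is approximable, then some essentially $\beta$-smooth $g$ satisfies (a)–(c) above with $5\epsilon$ in place of $\epsilon$. If the approximants can be chosen strictly convex, then $g$ can be chosen strictly convex on $U$.*

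**Proof.** Put $\mu=\mu_U$ and $L_k=N_{k\epsilon}-k\epsilon$ for $k\ge1$, so that $L_k\le u$. Let $\xi\in\operatorname{dom}u^*$. Since $u^*(\xi)\ge-u(0)\ge-\epsilon$, some $k\ge1$ satisfies $u^*(\xi)\le k\epsilon\le u^*(\xi)+2\epsilon$. Fact 2.4(b) then gives $L_k\ge\xi-u^*(\xi)-2\epsilon$. If $\mu(x)\ge1$, it also gives $L_k(x)\ge\xi(x)-u^*(\xi)$ for all large $k$. Taking suprema over $\xi$, we obtain
$$\sup_kL_k\ge u-2\epsilon\ \text{ on }X,\qquad L_k\to u\ \text{ on }X\setminus U.\tag{3.1}$$

Choose smooth convex $f_k$ with $L_k-2\epsilon/k\le f_k\le L_k-\epsilon/k$. Fact 2.2 with $\eta_k=\epsilon/k$ yields an lsc convex $g$ with
$$\sup_k\Big(L_k-\frac{3\epsilon}k\Big)\le g\le\sup_k\Big(L_k-\frac\epsilon k\Big).\tag{3.2}$$
Now (a) follows from (3.1) and (3.2).

Given $x\in U$, choose $t\in(0,1)$ with $x/t\in U$. Since
$$f_k(y)\le L_k(y)\le tu(y/t)-(1-t)k\epsilon,$$
the $f_k$ tend to $-\infty$ uniformly near $x$. By Fact 2.2 with $m=1$, the function $g$ agrees near $x$ with a smooth convex function, which is strictly convex if all the $f_k$ are. Property (c) follows as well, because $g$ is lsc, $g\le u$, and equality holds off $U$.

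It remains to estimate the slope near the boundary. Let $m\ge3$, and let $x\in\operatorname{dom}g$ satisfy $1-\frac1{24m^2}\le\mu(x)\le1$. Put $s=1-6/m^2$. For $k\ge m$, Fact 2.4(a) and (3.2) give
$$L_k(sx)-\frac\epsilon k=L_k(x)-\frac\epsilon k-(1-s)N_{k\epsilon}(x)\le g(x)+\frac{2\epsilon}m-\frac6{m^2}\cdot\frac{m\epsilon}2=g(x)-\frac\epsilon m .$$
For $k<m$ they give
$$L_k(sx)-\frac\epsilon k\le L_k(x)-\frac\epsilon m\le L_{6m}(x)+6m\epsilon(1-\mu(x))-\frac\epsilon m\le g(x)-\frac\epsilon{4m}.$$
Hence $g(sx)\le g(x)-\epsilon/(4m)$, and so
$$\xi(x)\ge\frac{g(x)-g(sx)}{1-s}\ge\frac{\epsilon m}{24}\qquad\text{for all }\xi\in\partial g(x).\tag{3.3}$$
At a boundary point of $U$ lying in $\operatorname{dom}g$, this holds for every $m$, so $\partial g$ is empty there. Thus $g$ is essentially $\beta$-smooth. Finally, if $x_n\in U$ and $d(x_n,U^c)\to0$, then $\mu(x_n)\to1$, and (3.3) gives (b). □

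**Proof of Theorem 3.1.** Subtracting a continuous linear functional, we may assume $u$ is bounded below. If $u$ is coercive, it is already bounded below and we omit this step. By convexity $\inf_Uu=\inf_Xu$. After a translation and the addition of a constant, we thus have $u\ge0$, $0\in U$ and $u(0)\le\epsilon/5$. We check in each case that the gauges $N_c^u$ are approximable.

Under (i), *every* gauge $\mu$ is approximable. Indeed, let $\mu\le K\|\cdot\|$ with $K>0$, and put $C=\{\mu\le1\}$ and $D=\{d(\cdot,C)\le\delta/K\}$. Then $C\subset D\subset(1+\delta)C$, and $\mu_D$ is $\beta$-differentiable where it is positive. Since $\varphi'(0)=0$, the function $f=\delta\varphi(\mu_D/\delta)$ is smooth and convex. It satisfies $|f-\mu|\le\delta(1+\mu)$, so Fact 2.3(a) applies.

Under (ii), every *coercive* gauge is approximable, by Fact 2.3(a) and Theorem 4.1 below, whose proof is independent of this section. The $N_c^u$ are coercive by Fact 2.4(a).

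Under (iii), we have $N_c^u\le N_c^f\le(1+\delta/c)N_c^u$. By Fact 2.4(c), $N_c^f$ is approximable. As $\delta$ is arbitrary, Fact 2.3(a) shows that $N_c^u$ is approximable.

Lemma 3.2 now supplies $g$. If $u$ is supercoercive, so is $g$, and $(\partial g)^{-1}$ is bounded on bounded sets. This extends (b) to all sequences. Under (i) or (ii), every equivalent norm is approximable. If one of them is strictly convex, Fact 2.3(b) and Lemma 3.2 make $g$ strictly convex on $U$, and therefore $\beta$-Legendre. □

**Remark 3.3.** The choice $u=\iota_C+\|\cdot\|^2$ in case (i) recovers [6, Theorem 3.1]. The choice $u=\iota_C$ gives a function that is continuous on $C$ and zero on its boundary, for any closed convex $C$ with nonempty interior, bounded or not.

By [6, Remark 3.2], condition (i) holds in the Fréchet sense when the dual norm is LUR, in the Gateaux sense when the dual norm is strictly convex, and in the weak Hadamard sense for $L_1$ of a $\sigma$-finite measure. Applying the first of these cases to lsc hulls adds essential smoothness and exact boundary values to the theorem of [2].

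The sets on which zero boundary values can be achieved are characterized next. No assumption on $X$ is needed.

**Theorem 3.4.** *For a closed convex set $C$ with $0\in\operatorname{int}C$, the following are equivalent.*

*(a) $C$ is the domain of an essentially $\beta$-smooth function vanishing on the boundary of $C$.*

*(b) $C$ is the domain of an essentially $\beta$-smooth function that is bounded on $C$.*

*(c) $\mu_C$ is approximable.*

**Proof.** For $u=\iota_C$ we have $N_c^u=c\mu_C$. So (c) implies both (a) and (b), by Lemma 3.2.

(b) ⇒ (c): If $f$ is as in (b), small positive multiples of $f-\inf f$ show that $\iota_C$ satisfies (iii). We saw above that its gauges $c\mu_C$ are then approximable.

(a) ⇒ (c): If $C$ is $X$ or a half-space, then $\mu_C=\xi^+$ for some $\xi\in X^*$, and the functions $\delta\varphi(\xi/\delta)$ approximate it. Otherwise, the polar of $C$ contains nonzero $\xi,\eta$ that are not positive multiples of each other. Choose $z$ with $\xi(z)>0>\eta(z)$. Every line parallel to $z$ meets $C$ in a bounded set, so the function $f$ in (a) is nonpositive on $C$.

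Now $e^f$ is bounded on $C$. Since
$$e^{f(y)}-e^{f(sy)}\ge e^{f(sy)}\big(f(y)-f(sy)\big)$$
and $f$ is bounded below on each segment $[0,y]$, Fact 2.1 shows that $e^f$ is essentially $\beta$-smooth. Thus (b) holds, and so does (c). □

In particular, if zero boundary values can be achieved on every closed convex set with nonempty interior, then all gauges are approximable. In that event (a)–(c) of Theorem 3.1 can be achieved for every $u$.

The next result answers both parts of [6, Question 3.8]. It also shows that the equivalent conditions of [6, Theorem 3.3] hold as soon as the open set is the interior of the domain of some coercive essentially $\beta$-smooth function.

**Theorem 3.5.** *Let $f$ be essentially $\beta$-smooth on an arbitrary Banach space $X$, and let $U=\operatorname{int}\operatorname{dom}f$.*

*(a) $U$ is the domain of an essentially $\beta$-smooth barrier $g$.*

*(b) If $f$ is coercive, in particular if $U$ is bounded, then $X$ has an equivalent norm that is $\beta$-differentiable off the origin. Moreover, $g$ can be chosen so that $g(x_n)\to\infty$ and $\|g'(x_n)\|\to\infty$ whenever $x_n\in U$ and either $d(x_n,U^c)\to0$ or $\|x_n\|\to\infty$.*

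**Proof.** As before, we may assume $0\in U$ and $f\ge0$, without losing coercivity in case (b). By Fact 2.4(c), the functions
$$F_n(x)=\frac1nN^f_{n,1/n}(x)=\min_{t\ge1/n}t\Big(1+\frac1nf(x/t)\Big)$$
are smooth and convex. They decrease pointwise to $\mu_U$, because $f(x/t)$ is finite for $t>\mu_U(x)$ and infinite for $t<\mu_U(x)$.

(a) Consider the lsc convex function
$$g=\sum_{n=1}^\infty\varphi\big(1+n(F_n-1)\big).$$
Each point of $U$ has a neighborhood on which some $F_m$ is bounded by a constant less than $1$. Only finitely many terms are nonzero there, so $g$ is $\beta$-differentiable on $U$. Since $F_n\ge\mu_U$, we have $g=\infty$ off $U$, and $g(x)\to\infty$ as $\mu_U(x)\to1$.

(b) By Fact 2.4, $F_1$ is coercive. The gauge $|\cdot|$ of
$$\{x:F_1(x)+F_1(-x)\le2F_1(0)+1\}$$
is therefore an equivalent norm, and it is $\beta$-differentiable off the origin. Replace $g$ by $g+|\cdot|^2$. Supercoercivity handles sequences tending to infinity. For bounded sequences, use $\langle g'(x),x\rangle\ge g(x)-g(0)$. □

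**Corollary 3.6.** *If $X$ has an equivalent LUR norm, the following are equivalent.*

*(a) $X$ has a continuous $\beta$-differentiable bump.*

*(b) Every nonempty open convex set is the domain of a $\beta$-Legendre barrier.*

*(c) Every bounded closed convex set with nonempty interior is the domain of a $\beta$-Legendre function that is continuous on the set and zero on its boundary.*

*(d) Some essentially $\beta$-smooth function has bounded domain.*

**Proof.** Assume (a) and apply Theorem 3.1(ii). For (b), translate the set $U$ so that it contains $0$, and take $u=\|\cdot\|^2+(1-\mu_U)^{-1}$ on $U$ and $u=\infty$ elsewhere. For (c), take $u=\iota_C$. Each of (b) and (c) implies (d). Finally, (d) gives a $\beta$-differentiable norm by Theorem 3.5, and hence a bump. □

The following example shows that coercivity cannot be removed from Theorem 3.1(ii). It also shows that the closing problem of [6] has a negative answer for unbounded sets in general smooth spaces. The argument follows ideas of Haydon [14] and of Fabian, Hájek and Zizler [10], the latter concerning the absence of smooth lattice norms.

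**Example 3.7.** *In $C[0,\omega_1]$, the interior of the positive cone is the domain of a Fréchet-Legendre barrier. However, the cone is not the domain of any essentially Gateaux smooth function that vanishes on its boundary.*

**Proof.** This space has an equivalent norm that is LUR and Fréchet differentiable [12, Corollary 3.2], so Corollary 3.6 gives the barrier.

The cone is a reflected translate of $C=\{x:x\le1\}$, whose gauge is $\mu(x)=\|x^+\|_\infty$. By Theorem 3.4, it suffices to show that a convex function $g$ with $|g-\mu|\le M<\infty$ fails to be Gateaux differentiable somewhere. By (2.1), $g$ is $1$-Lipschitz and order preserving.

On the closed set $A=\{x\ge0:x(\omega_1)\ge1\}$, define the Lipschitz function
$$\hat g(x)=\sup_{\alpha<\omega_1}g\big(x1_{[0,\alpha]}\big).$$
The expression under the supremum is nondecreasing in $\alpha$, so it equals $\hat g(x)$ for all large $\alpha<\omega_1$. Each $x$ is eventually constant, so $\hat g(x)\ge x(\omega_1)-M$. Ekeland's principle, applied to $\hat g(x)-x(\omega_1)/2$ with $r=1/4$, gives $x\in A$ such that
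$$\hat g\big(x+t1_{(\alpha,\omega_1]}\big)\ge\hat g(x)+t/4\qquad(t>0,\ \alpha<\omega_1).\tag{3.4}$$

Fix $\alpha<\omega_1$ such that $x$ is constant on $(\alpha,\omega_1]$ and $g(x1_{[0,\alpha]})=\hat g(x)$. Then choose a countable ordinal $\gamma>\alpha$ at which the suprema on the left of (3.4) are attained for all $t=1/n$. Put $y=x1_{[0,\gamma]}$ and $e=1_{(\alpha,\gamma]}$. By (3.4),
$$g(y+e/n)\ge g(y)+\frac1{4n}\qquad\text{for all }n.$$
On the other hand, $x1_{[0,\alpha]}\le y-te\le y$ for $0\le t\le1$, so $g(y-te)=g(y)$ for these $t$. The two one-sided derivatives at $y$ along $e$ differ. □

Thus condition (i) fails in $C[0,\omega_1]$ for every bornology. It also fails in $C[0,\omega_1]\oplus L_1[0,1]$, where the gauge $(x,y)\mapsto\mu(x)$ is not approximable. This sum contains $\ell_1$, so it has no Fréchet differentiable norm either. Nevertheless, it has an LUR norm and a weak Hadamard differentiable norm [5, 9, 12], so Corollary 3.6 supplies weak Hadamard Legendre functions on it.

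We have not decided the following.

**Question 3.8.** If every gauge on $X$ is approximable, must condition (i) of Theorem 3.1 hold?

## 4. The Locally Uniformly Rotund Case

This section proves the result used in case (ii) of Theorem 3.1.

**Theorem 4.1.** *Suppose $X$ has an equivalent LUR norm and a continuous $\beta$-differentiable bump. For every Lipschitz convex $f:X\to\mathbb R$ and $\epsilon>0$, there is a smooth convex $g$ with $|g-f|\le\epsilon(1+\|\cdot\|)$.*

We shall perturb the formula $f(x)=\sup_\xi(\xi(x)-f^*(\xi))$ by penalties on $\xi$, with weights depending on $x$. The weights are built from convex functions that themselves need smoothing. A fixed point argument smooths all these functions at once.

We may assume that the norm is LUR and that $f$ is $1$-Lipschitz. Let $h=\sqrt{1+\|\cdot\|^2}$, and let $\mathcal K$ be the set of $1$-Lipschitz convex functions $a$ with $h\le a\le h+1$. This set is complete in the uniform metric. The first lemma uses local uniform rotundity in a way familiar from work on smooth partitions of unity [11, 18].

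**Lemma 4.2.** *Every open set $D\subset X$ has the form $\{a>h\}$ for some $a\in\mathcal K$.*

**Proof.** For $x\in D$, let $\ell_x\le h$ be a continuous affine function with $\ell_x(x)=h(x)$. It is $1$-Lipschitz. Choose a ball of radius $r>0$ about $x$ contained in $D$.

Suppose $\|y_k-x\|=r$ and $(h-\ell_x)(y_k)\to0$. Then
$$\tfrac12h(x)+\tfrac12h(y_k)-h\big(\tfrac12(x+y_k)\big)\to0.$$
Since $\sqrt{1+t^2}$ is strictly convex and strictly increasing on $[0,\infty)$, we get $\|y_k\|\to\|x\|$ and $\|x+y_k\|\to2\|x\|$. Hence $y_k\to x$, which is impossible.

By convexity, there is therefore $\delta_x\in(0,1]$ with $h-\ell_x\ge\delta_x$ off $D$. Let $a$ be the supremum of $h$ and the functions $\ell_x+\delta_x$, $x\in D$. □

By Stone's theorem, $X$ has a base $\mathcal B$ of nonempty open sets that can be partitioned into families $\mathcal B_1,\mathcal B_2,\dots$, each consisting of pairwise disjoint sets. Let $\Gamma$ be the collection of nonempty finite $\gamma\subset\mathcal B$ for which $D_\gamma=\bigcap\gamma$ is nonempty. Choose $x_\gamma\in D_\gamma$ and $a_\gamma\in\mathcal K$ with $D_\gamma=\{a_\gamma>h\}$.

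Classify the elements $\gamma\in\Gamma$ according to the finite set $\{j:\gamma\cap\mathcal B_j\ne\emptyset\}$. Within a class, the sets $D_\gamma$ are pairwise disjoint. List the classes as $\Gamma_1,\Gamma_2,\dots$, repeating each infinitely often. For $x\in X$ put
$$\Gamma(x)=\{\gamma:x\in D_\gamma\},\qquad\mathcal F(x)=\{f,h\}\cup\{a_\gamma:\gamma\in\Gamma(x)\}.$$
The set $\Gamma(x)$ is countable, is directed by inclusion, and has at most one element in each $\Gamma_n$.

The penalties are chosen next. The proof combines a separable reduction with the familiar device of applying a variational principle to $b^{-2}$, where $b$ is a bump (see [9]).

**Lemma 4.3.** *There are weak\* lsc convex functions $q_\gamma:B^*\to[0,1]$, $\gamma\in\Gamma$, with the following property. Let $x\in X$ and $a\in\mathcal F(x)$, and let $(c_\gamma)_{\gamma\in\Gamma(x)}$ be strictly positive and summable. Then*
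$$\Phi(\xi)=a^*(\xi)-\xi(x)+\sum_{\gamma\in\Gamma(x)}c_\gamma q_\gamma(\xi)$$
*has a minimizer $\zeta$ on $B^*$ such that every minimizing sequence $(\xi_k)$ satisfies $\xi_k\to\zeta$ in $\tau_\beta$ and $q_\gamma(\xi_k)\to q_\gamma(\zeta)$ for all $\gamma\in\Gamma(x)$.*

**Proof.** Let $b$ be a continuous $\beta$-differentiable bump with $b(0)\ne0$. Put $\psi=b^{-2}$, with value $\infty$ where $b=0$. Then $\psi$ is nonnegative and lsc, its domain is bounded and open, and it is $\beta$-differentiable on that domain.

The *test functions centered at $y$* are $\iota_{\{y\}}$ and the functions $\psi+r\|\cdot-y\|$ with $r>0$ rational. For each test function $p$, choose $m_p>0$ with $|p^*|\le m_p$ on $B^*$, and set
$$Q_p=\Big(\frac{p^*+m_p}{2m_p}\Big)^2 .$$
This is a weak\* lsc convex function from $B^*$ to $[0,1]$.

Consider a finite list of pairs $(p_j,r_j)$, with $p_j:X\to(-\infty,\infty]$ proper and $r_j$ rational, such that no $\xi\in B^*$ satisfies $p_j^*(\xi)\le r_j$ for all $j$. By weak\* compactness, there is a finite set $Z\subset X$ such that no $\xi\in B^*$ satisfies
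$$\xi(z)-p_j(z)\le r_j\qquad\text{for all }j\text{ and all }z\in Z.\tag{4.1}$$
Fix one such $Z$ for every such list, and call it the *witness* of the list.

Let $E_\gamma$ be the smallest $\mathbb Q$-linear subspace of $X$ that contains:

* the points $x_{\gamma'}$ with $\emptyset\ne\gamma'\subset\gamma$;
* the witnesses of all such lists formed from $f$, $h$, the $a_{\gamma'}$ with $\emptyset\ne\gamma'\subset\gamma$, and test functions centered in $E_\gamma$.

It is obtained by countably many countable enlargements, so it is countable. By minimality, it increases with $\gamma$. Let $q_\gamma$ be a countable convex combination, with strictly positive coefficients, of all the $Q_p$ with $p$ centered in $E_\gamma$.

Now fix $x$, $a$ and $(c_\gamma)$. Put $E=\bigcup_{\gamma\in\Gamma(x)}E_\gamma$ and $Y=\overline E$. Then $Y$ is a closed subspace. It contains $x$, because the $D_\gamma$ with $\gamma\in\Gamma(x)$ form a base at $x$. Let $\mathcal P$ consist of $a$ and the test functions centered in $E$, and write $p^Y(\xi)=\sup_Y(\xi-p)$.

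The function $\Phi$ is proper and weak\* lsc on $B^*$, so it has a minimizer $\xi_0$. Consider the weak\* compact sets
$$\{\xi\in B^*:p^*(\xi)\le r\},\qquad p\in\mathcal P,\quad r\in\mathbb Q,\quad r>p^Y(\xi_0).$$
They have the finite intersection property. Otherwise, since $\Gamma(x)$ is directed, the corresponding witness would lie in $E$, and $\xi_0$ would satisfy (4.1). So there is $\zeta\in B^*$ with $p^*(\zeta)\le p^Y(\xi_0)$ for all $p\in\mathcal P$.

Taking $p=\iota_{\{y\}}$ and $p=\iota_{\{-y\}}$ for $y\in E$ shows that $\zeta=\xi_0$ on $Y$. Consequently
$$p^*(\zeta)=p^Y(\zeta)\le p^*(\xi_0)\qquad(p\in\mathcal P).\tag{4.2}$$
Since $x\in Y$, it follows that $\zeta$ also minimizes $\Phi$.

Let $(\xi_k)$ be a minimizing sequence. Then
$$\tfrac12\Phi(\zeta)+\tfrac12\Phi(\xi_k)-\Phi\big(\tfrac12(\zeta+\xi_k)\big)\to0.$$
The same holds for each convex summand $Q_p$, where $p$ is a test function centered in $E$. For $Q_p$ this expression is at least $(p^*(\xi_k)-p^*(\zeta))^2/(16m_p^2)$, so
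$$p^*(\xi_k)\to p^*(\zeta).\tag{4.3}$$
In particular, $q_\gamma(\xi_k)\to q_\gamma(\zeta)$ for $\gamma\in\Gamma(x)$, and $\xi_k\to\zeta$ pointwise on $Y$.

Finally, fix a rational $r>0$. Ekeland's principle gives $y\in Y\cap\operatorname{dom}\psi$ such that, with $p=\psi+r\|\cdot-y\|$, the function $p-\zeta$ attains its minimum over $Y$ at $y$. Moving the center of $p$ by a distance $d$ changes $p^*$ and $p^Y$ by at most $rd$. As $y\in\overline E$, both (4.2) and (4.3) remain valid for this $p$. Thus
$$p^*(\zeta)=\zeta(y)-\psi(y),\qquad\delta_k:=p^*(\xi_k)-\xi_k(y)+\psi(y)\to0 .$$
Add the Fenchel inequalities for $\xi_k$ at $y+z$ and for $\zeta$ at $y-z$. This gives, for all $z\in X$,
$$(\xi_k-\zeta)(z)\le\psi(y+z)+\psi(y-z)-2\psi(y)+2r\|z\|+\delta_k .$$
Let $S\in\beta$, put $z=ts$ with $s\in S$, and divide by $t$. Let first $k\to\infty$ and then $t\downarrow0$. Since $\omega_S(\psi,y)=0$ and $S$ is symmetric,
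$$\limsup_k\ \sup_{s\in S}|(\xi_k-\zeta)(s)|\le2r\sup_{s\in S}\|s\| .$$
As $r$ is arbitrary, $\xi_k\to\zeta$ in $\tau_\beta$. □

We can now carry out the simultaneous smoothing.

**Proof of Theorem 4.1.** Put $\theta_n=2^{-n}$. Consider a family of functions $b_n,b_{n,\gamma}\in\mathcal K$, indexed by $n\ge1$ and $\gamma\in\Gamma_n$. For $\xi\in B^*$ define
$$w_{n,\gamma}=\varphi(b_{n,\gamma}-b_n-2\theta_n),$$
$$H_{n,\xi}=\sup_{\gamma\in\Gamma_n}\big[b_n+(1-q_\gamma(\xi))w_{n,\gamma}\big],\qquad H_\xi=\sum_n2^{-n}H_{n,\xi}.$$
For $0\le\lambda\le1$, the function
$$(s,t)\mapsto t+\lambda\varphi(s-t-2\theta_n)\tag{4.4}$$
is convex and $C^1$, lies between $t$ and $\max(s,t)$, and has nonnegative partial derivatives with sum $1$. Hence $H_{n,\xi}$ and $H_\xi$ belong to $\mathcal K$. Moreover, changing every member of the family uniformly by at most $d$ changes $H_\xi$ by at most $d$.

For a $1$-Lipschitz convex function $a$ and $0<\theta\le1/2$, set
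$$T_\theta a(y)=\sup_{\xi\in\operatorname{dom}a^*}G(y,\xi),\qquad G(y,\xi)=(1-\theta)\big(\xi(y)-a^*(\xi)\big)+\theta H_\xi(y).$$
Here $\operatorname{dom}a^*\subset B^*$. The function $T_\theta a$ is convex and $1$-Lipschitz, and
$$0\le T_\theta a-\big((1-\theta)a+\theta h\big)\le\theta.\tag{4.5}$$
In particular, $T_\theta$ maps $\mathcal K$ into itself. The map $(b_n,b_{n,\gamma})\mapsto(T_{\theta_n}h,T_{\theta_n}a_\gamma)$ is a contraction of ratio at most $1/2$ on the complete space of all families, with the supremum metric. From now on we use its fixed point, so that
$$b_n=T_{\theta_n}h,\qquad b_{n,\gamma}=T_{\theta_n}a_\gamma.\tag{4.6}$$

Fix $x\in X$. The weights $w_{n,\gamma}$ are $2$-Lipschitz and take values in $[0,1]$. By (4.5) and (4.6),
$$\big|b_{n,\gamma}-b_n-(1-\theta_n)(a_\gamma-h)\big|\le\theta_n .$$
If $x\in D_\gamma$, it follows that $w_{n,\gamma}(x)>0$ for all large $n$ with $\gamma\in\Gamma_n$. If $x\notin D_\gamma$, then $a_\gamma-h\le\theta_n$ on the ball of radius $\theta_n/2$ about $x$, so $w_{n,\gamma}$ vanishes there. On this ball we therefore have, for every $\xi$,
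$$H_{n,\xi}=\begin{cases}b_n+(1-q_\gamma(\xi))w_{n,\gamma}&\text{if }\Gamma_n\cap\Gamma(x)=\{\gamma\},\\ b_n&\text{if }\Gamma_n\cap\Gamma(x)=\emptyset.\end{cases}\tag{4.7}$$

Fix $S\in\beta$, write $\omega(\cdot)$ for $\omega_S(\cdot,x)$, and let
$$\Omega=\sup\{\omega(T_\theta a):a\in\mathcal F(x),\ 0<\theta\le1/2\}.$$
This is finite, since the functions involved are $1$-Lipschitz. We shall prove that $\Omega\le\Omega/2$.

Let $g=T_\theta a$ with $a\in\mathcal F(x)$. By (4.7), the function $-G(x,\cdot)/(1-\theta)$ differs by a constant from the function $\Phi$ of Lemma 4.3 with
$$c_\gamma=\frac\theta{1-\theta}\sum_{n:\,\gamma\in\Gamma_n}2^{-n}w_{n,\gamma}(x)\qquad(\gamma\in\Gamma(x)).$$
These coefficients are strictly positive and summable. Let $\zeta$ be the minimizer given by the lemma, so that $g(x)=G(x,\zeta)$. We claim that
$$g(x+ts)=G(x+ts,\zeta)+o(t)\quad\text{as }t\downarrow0,\text{ uniformly for }s\in S.\tag{4.8}$$

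To see this, take $t_k\downarrow0$ and $s_k\in S$, and put $y_k=x+t_ks_k$. Choose $\xi_k$ with $G(y_k,\xi_k)\ge g(y_k)-t_k^2$. The Lipschitz bounds give $G(x,\xi_k)\to g(x)$, so $(\xi_k)$ is a minimizing sequence for $\Phi$. Using $G(x,\xi_k)\le G(x,\zeta)$, we obtain
$$0\le\frac{g(y_k)-G(y_k,\zeta)}{t_k}\le t_k+(1-\theta)(\xi_k-\zeta)(s_k)+\theta\sum_n2^{-n}A_{n,k},$$
where
$$A_{n,k}=\frac{(H_{n,\xi_k}-H_{n,\zeta})(y_k)-(H_{n,\xi_k}-H_{n,\zeta})(x)}{t_k}.$$
We have $|A_{n,k}|\le2\|s_k\|$. For fixed $n$ and large $k$, (4.7) shows that either $A_{n,k}=0$, or
$$|A_{n,k}|\le2\|s_k\|\,|q_\gamma(\xi_k)-q_\gamma(\zeta)|,\qquad\text{where }\Gamma_n\cap\Gamma(x)=\{\gamma\}.$$
Lemma 4.3 and dominated convergence now give (4.8).

It follows from (4.8) that
$$\omega(g)=\theta\,\omega(H_\zeta)\le\theta\sum_n2^{-n}\omega(H_{n,\zeta}),$$
where the inequality holds because the difference quotients are uniformly bounded. In the first case of (4.7), a first order expansion of (4.4) gives $\sigma\in[0,1]$ such that
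$$H_{n,\zeta}(y)=\text{const}+\sigma b_{n,\gamma}(y)+(1-\sigma)b_n(y)+o(\|y-x\|).$$
As $h,a_\gamma\in\mathcal F(x)$, (4.6) yields $\omega(H_{n,\zeta})\le\Omega$. In the second case of (4.7), the same bound is immediate. Thus $\omega(g)\le\theta\Omega\le\Omega/2$, and so $\Omega=0$.

Since $f\in\mathcal F(x)$ for every $x$, and $S$ was arbitrary, $T_\theta f$ is $\beta$-differentiable on all of $X$. By (4.5),
$$|T_\theta f-f|\le\theta\,(|f|+h+1),$$
which is at most $\epsilon(1+\|\cdot\|)$ when $\theta$ is small. □

## References

[1] D. Azagra: Global and fine approximation of convex functions, Proc. Lond. Math. Soc. 107 (2013) 799–824.

[2] D. Azagra, C. Mudarra: Global approximation of convex functions by differentiable convex functions on Banach spaces, J. Convex Anal. 22 (2015) 1197–1205.

[3] H. H. Bauschke, J. M. Borwein, P. L. Combettes: Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces, Commun. Contemp. Math. 3 (2001) 615–647.

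[4] V. Bible, R. J. Smith: Smooth and polyhedral approximation in Banach spaces, J. Math. Anal. Appl. 435 (2016) 1262–1272.

[5] J. M. Borwein, S. Fitzpatrick: A weak Hadamard smooth renorming of $L_1(\Omega,\mu)$, Canad. Math. Bull. 36 (1993) 407–413.

[6] J. M. Borwein, J. D. Vanderwerff: Convex functions of Legendre type in general Banach spaces, J. Convex Anal. 8 (2001) 569–581.

[7] L. Cheng, W. He, C. Liu, Z. Yu: On strengthened versions of Klee's convex body problem in Banach spaces, arXiv:2606.07370.

[8] L. Cheng, C. Jiang, L. Yuan: On Klee's problem of convex bodies in Banach spaces, arXiv:2510.07031.

[9] R. Deville, G. Godefroy, V. Zizler: Smoothness and Renormings in Banach Spaces, Longman, Harlow (1993).

[10] M. Fabian, P. Hájek, V. Zizler: A note on lattice renormings, Comment. Math. Univ. Carolin. 38 (1997) 263–272.

[11] J. Frontisi: Smooth partitions of unity in Banach spaces, Rocky Mountain J. Math. 25 (1995) 1295–1304.

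[12] P. Hájek, A. Procházka: $C^k$-smooth approximations of LUR norms, Trans. Amer. Math. Soc. 366 (2014) 1973–1992; numbering as in arXiv:0901.3623.

[13] P. Hájek, J. Talponen: Smooth approximations of norms in separable Banach spaces, Q. J. Math. 65 (2014) 957–969.

[14] R. Haydon: A counterexample to several questions about scattered compact spaces, Bull. London Math. Soc. 22 (1990) 261–268.

[15] K. John, V. Zizler: A short proof of a version of Asplund's norm averaging theorem, Proc. Amer. Math. Soc. 73 (1979) 277–278.

[16] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd ed., Springer, Berlin (1993).

[17] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[18] J. Vanderwerff: Smooth approximations in Banach spaces, Proc. Amer. Math. Soc. 115 (1992) 113–120.
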